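# Disentanglement via Mechanism Sparsity: An Exact Margin and a Necessary and Sufficient Graphical Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Mechanism sparsity identifies latent factors by fitting a transition model with few edges. The guarantees of Lachapelle et al. (2022, 2026) for complete disentanglement need three hypotheses: the learned graph has no more edges than the true graph $G$, the derivatives of the mechanisms span every direction that $G$ allows, and no factor's neighbourhood is contained in another's. We replace them by one inequality, $s+\kappa<\delta(G)$. Here $s$ counts excess edges, $\kappa$ measures missing variability, and $\delta(G)$ is the least number of edges whose addition gives two factors the same parents and children. The theorem is nonparametric and applies to each factor separately. For $\kappa=0$, its threshold is optimal for every graph. For exponential families and for a broad class of additive-noise processes, we determine the exact size of the sparsest entangled model.

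## 1 Introduction

Independence alone does not identify latent variables that are observed through a nonlinear map (Hyvärinen and Pajunen, 1999). Lachapelle et al. (2022) showed that sparse dependence on past states and actions can do so. Their main result, Thm. 5, concerns exponential families. It was later extended to partial disentanglement (Lachapelle and Lacoste-Julien, 2022) and to nonparametric mechanisms (Lachapelle et al., 2026).

A chain of noisy coupled oscillators shows what these results leave out. The forces derive from a potential, so the transition Jacobians are symmetric and cannot span all matrices supported on the graph. The neighbourhood of the first oscillator lies inside that of the second, so the graphical criterion fails. In addition, the guarantees are lost as soon as the learner keeps one edge too many. We will see that this system is disentangled nonetheless (Sec. 4).

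Earlier proofs determine the zero pattern of the Jacobian of the map between the true and learned representations. We study instead the entrywise product of that Jacobian with its inverse transpose. Two nonzero entries in a row of this product force the learned graph to have additional edges. When that is ruled out, conditional independence forces disentanglement.

**Contributions:**

1. A nonparametric identifiability theorem that tolerates excess edges and incomplete variability (Thm. 1).
2. A matching construction for every graph, which yields a necessary and sufficient graphical criterion (Thm. 2).
3. A block-diagonal description of the entanglement that remains when the criterion fails, in place of the known block-triangular one (Thm. 3).
4. An exact threshold for exponential families and additive noise, including Markov processes fitted by nonparametric learners (Thm. 4).

Sec. 2 states the results, Sec. 3 compares them with earlier work, and Sec. 4 gives examples. Proofs are in App. A.

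## 2 Disentanglement within a Sparsity Margin

### 2.1 A nonparametric latent causal model

We use the model of Lachapelle et al. (2026). The observations are $X^t=f(Z^t)+N^t$ for $t=1,\dots,T$, with $Z^t\in\mathbb R^d$ and $d\ge2$. The map $f$ is a $C^1$ diffeomorphism onto a closed subset of $\mathbb R^{d_x}$. The noises are i.i.d. $\mathcal N(0,\sigma^2I)$, independent of the latents and actions, with $\sigma\ge0$ fixed. The observed actions lie in $\mathcal A\subset\mathbb R^{d_a}$ and may be discrete or continuous.

A *context* is a history $w=(z^{<t},a^{<t})$ with $t\le T$. Given $w$, the vector $Z^t$ has density
$$p(z\mid w)=\prod_{i=1}^d p_i(z_i\mid w),$$
whose factors are positive and $C^2$ in $(z,z^{<t})$. The mechanism $p_i$ depends on $w$ only through $t$ and the histories of its latent parents $\mathrm{Pa}_i$ and its action parents $\mathrm{Pa}^a_i$.

These parent sets are the rows of the binary matrix $G=[G^z\ G^a]$, which has $\|G\|_0$ edges. The children of factor $i$ form the set $\mathrm{Ch}_i$, and those of action $\ell$ form $\mathrm{Ch}^a_\ell$. A model is a triple $\theta=(f,p,G)$, and hats mark the learned model. We write $\mathbb R_S$ for the vectors supported in a set $S$, and $\mathbb R_B$ for the matrices supported in a binary matrix $B$.

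### 2.2 Model equivalence and recovery

Two models are *equivalent* if they give the same law to $X^{\le T}$ for every action sequence. The characteristic function of the noise has no zeros, so the noiseless observations then have the same law and the same support. Hence $v=\hat f^{-1}\circ f$ is a $C^1$ diffeomorphism of $\mathbb R^d$. Changing variables in the first $t$ steps, and dividing by the same identity for $t-1$ steps, gives
$$p(z\mid w)=\hat p(v(z)\mid v(w))\,|\det Dv(z)|,\tag{1}$$
where $v(w)$ applies $v$ to each latent state in $w$. This reduction is due to Lachapelle et al. (2022, 2026).

**Definition 1 (Recovery).** Factor $i$ is *recovered* if $v_k(z)=h(z_i)$ for some index $k$ and some diffeomorphism $h$. The learned model is *disentangled* if every factor is recovered, and *entangled* otherwise.

### 2.3 Twins and the margin of a graph

**Definition 2 (Twins and margin).** Two factors are *twins* if they have the same latent parents, action parents and children. For $i\ne j$, form $G^{ij}$ by replacing rows $i$ and $j$ of $G$ by their entrywise maximum, and then doing the same to columns $i$ and $j$ of the latent part. This is the smallest supergraph of $G$ in which $i$ and $j$ are twins. Set
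$$c(i,j)=\|G^{ij}\|_0-\|G\|_0,\qquad \delta_i=\min_{j\ne i}c(i,j),\qquad \delta(G)=\min_i\delta_i .$$
We call $\delta(G)$ the *margin*. It is positive exactly when $G$ has no twins.

### 2.4 Permutation-identifiability within the margin

**Theorem 1 (Disentanglement within the margin).** Let $\theta$ and $\hat\theta$ be equivalent models as in Sec. 2.1. Assume:

1. **[Variability]** The deficiency of $\theta$, defined in Sec. 2.4.1, is at most $\kappa$ on a dense subset of $\mathbb R^d$.
2. **[Sparsity]** $\|\hat G\|_0\le\|G\|_0+s$.

Then every factor $i$ with $s+\kappa<\delta_i$ is recovered. Suppose in addition:

3. **[Graphical criterion]** $s+\kappa<\delta(G)$.

Then $\hat\theta$ is disentangled. If moreover $\kappa=0$, then $G\subset\hat G$ after relabelling the learned factors, with equality when $s=0$.

**Theorem 2 (Optimality).** For every graph $G$ there is a model with graph $G$ and deficiency zero, for suitable $T$ and $\mathcal A$, with the following property. For every $i\ne j$, some equivalent model has exactly $\|G\|_0+c(i,j)$ edges and recovers neither $i$ nor $j$. Also, Thm. 1 becomes false if either coefficient in (2) below is lowered.

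**Sparsity.** The earlier theorems require $s=0$. Under full variability, Thms. 1 and 2 show that exactly $\delta(G)-1$ excess edges can be tolerated.

**Graphical criterion.** Write $i\preceq j$ when $\mathrm{Pa}_i\subset\mathrm{Pa}_j$, $\mathrm{Pa}^a_i\subset\mathrm{Pa}^a_j$ and $\mathrm{Ch}_i\subset\mathrm{Ch}_j$. Lachapelle et al. (2022, 2026) ask that every singleton be an intersection of parent sets and child sets. The smallest such intersection containing $i$ is $\{j:i\preceq j\}$, so their criterion forbids $i\preceq j$ for all $i\ne j$. For $s=\kappa=0$, ours forbids only that $i\preceq j$ and $j\preceq i$ hold together. By Thm. 2, no weaker condition on the graph suffices.

#### 2.4.1 Measuring missing variability

For a subspace $W\subset\mathbb R^{d\times d}$, define its *reflexive closure* (see Larson, 1988) by
$$\overline W=\{M: Mx\in Wx\text{ for all }x\in\mathbb R^d\},\qquad Wx=\{M'x:M'\in W\}.$$
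This is a subspace containing $W$. It lies in $\mathbb R_{G^z}$ whenever $W$ does.

**Definition 3 (Deficiency).** The *deficiency* of a family of subspaces $W^z\subset\mathbb R_{G^z}$ and $W^\ell\subset\mathbb R_{\mathrm{Ch}^a_\ell}$ is
$$4\big(\|G^z\|_0-\dim\overline{W^z}\big)+2\sum_{\ell=1}^{d_a}\big(|\mathrm{Ch}^a_\ell|-\dim W^\ell\big).\tag{2}$$
The deficiency of $\theta$ at a point $z$ is that of the following family.

- $W^z(z)$ is spanned by the matrices $H^\tau(z\mid w)=\big[\partial^2\log p(z\mid w)/\partial z_i\,\partial z^\tau_j\big]_{ij}$, over all contexts $w$ and past times $\tau$ with $z^\tau=z$.
- $W^\ell(z)$ is spanned by the vectors $\nabla_z\log p(z\mid w')-\nabla_z\log p(z\mid w)$, over all contexts $w,w'$ that differ only in the history of action $\ell$.

The sufficient influence assumptions of Lachapelle et al. (2026) imply $W^z(z)=\mathbb R_{G^z}$ and $W^\ell(z)=\mathbb R_{\mathrm{Ch}^a_\ell}$ almost everywhere, and hence $\kappa=0$. The first equality needs $\|G^z\|_0$ independent matrices, a number that can be of order $d^2$. Even deficiency zero is a weaker requirement.

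**Proposition 1 (Small spans with full closure).** We have $\overline W=\mathbb R_{G^z}$ in both of the following cases.

1. $W$ is spanned by $2d-1$ matrices of $\mathbb R_{G^z}$, chosen outside a Lebesgue-null set of tuples.
2. $G^z$ is symmetric with all self-loops, and $W$ consists of the symmetric matrices of $\mathbb R_{G^z}$.

The proof of Thm. 1 counts latent edges and action edges separately. The theorem therefore also holds for $G^z$ alone or $G^a$ alone, with the other graph omitted from the edge counts, the margin and the deficiency.

### 2.5 What remains entangled among twins

Being equal or twins is an equivalence relation, and we call its classes *twin classes*. Earlier partial disentanglement results allow learned factor $i$ to depend on every $z_j$ with $i\preceq j$. For factors that have a parent, only dependence on twins can occur.

**Theorem 3 (Block disentanglement).** Suppose assumptions 1 and 2 of Thm. 1 hold with $s=\kappa=0$. After relabelling, $\hat G=G$. Moreover, for every twin class $B$ with at least one latent or action parent, $v_B(z)$ is a diffeomorphic function of $z_B$ alone.

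The condition on parents is needed. Two isolated standard normal factors can be rotated by an angle that depends on a third factor, without changing the law or the graph.

### 2.6 Exact thresholds for exponential families and additive noise

The condition $z^\tau=z$ in Def. 3 is restrictive for time-homogeneous Markov processes without actions, since it leaves only one matrix. We remove it in two settings.

**(a) Exponential families.** Both models are as in Lachapelle et al. (2022), with mechanisms proportional to $h_i(z_i)\exp\{\mathbf T_i(z_i)\lambda_i(w)\}$. Each $\mathbf T_i$ is scalar, $\mathbf T$ is a diffeomorphism on the latent support, and the natural parameters are differentiable in the past states. The values of the true $\lambda$ lie in no proper affine subspace. Put $U=\mathbf T(Z)$ and $m=\lambda$.

**(b) Additive noise.** Both models are as in Sec. 2.1, with no further restriction on the learned one. The true model satisfies $Z^t=\mu(w)+\varepsilon^t$, where $\mu$ is $C^2$ in the past states and its range has nonempty interior. The noises are i.i.d. over time. Their coordinates are independent, with real-analytic log-densities $g_i$. No $g_i$ has the log-gamma form $b_0+b_1x+b_2e^{b_3x}$. Put $U=Z$ and $m=\mu$.

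In both settings, call factor $i$ *Gaussian* if $U_i^t$ is normal given the context. This does not depend on the context. Let $W^z$ be spanned by the Jacobians $\partial m/\partial u^\tau$ over all contexts and past times. Let $W^\ell$ be spanned by the differences $m(w')-m(w)$ over contexts that differ only in action $\ell$.

**Theorem 4 (Exact threshold).** Let $\theta$ and $\hat\theta$ be equivalent models in setting (a) or (b). Assume:

1. **[Variability]** The family $(W^z,W^1,\dots,W^{d_a})$ has deficiency $\kappa$.
2. **[Sparsity]** $\|\hat G\|_0\le\|G\|_0+s$.

Then every non-Gaussian factor is recovered. A Gaussian factor $i$ is recovered if $s+\kappa<c(i,j)$ for every other Gaussian factor $j$. Conversely, for every Gaussian pair $i\ne j$, some equivalent model in the same setting has $\|G\|_0+c(i,j)$ edges and recovers neither factor.

Thus, when $\kappa=0$, the sparsest entangled equivalent model has exactly
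$$\|G\|_0+\min\{c(i,j): i\ne j\text{ Gaussian}\}$$
edges, and there is none if at most one factor is Gaussian. The disentanglement conclusion of Thm. 5 of Lachapelle et al. (2022) follows from case (a) with $s=\kappa=0$.

## 3 Related work

The closest work is Lachapelle et al. (2026). It treats sparse actions and sparse temporal dependencies nonparametrically, and gives a further temporal theorem for exponential families that covers Markov examples. Its results assume full spans and no excess edges, and complete disentanglement uses the criterion discussed in Sec. 2.4. Our Lemma 4 and Step 1 of App. A.5 follow arguments from this line of work. Baumgartner et al. (2026) carry that type of criterion over to the parameters of dynamical systems.

For interventions, it is already known that distinct target patterns can suffice. Lippe et al. (2023) use distinct binary interaction patterns. A recent preprint (arXiv:2612.07642) derives a triangular Jacobian from pairwise distinct intervention signatures, and then applies a rigidity lemma for triangular maps that preserve the uniform law (its Lemma E.6). Xi and Bloem-Reddy (2023) also obtain identifiability from the uniqueness of triangular transport. Such an argument could be combined with Lachapelle et al. (2026) to treat graphs without twins when $s=\kappa=0$. Our Lemma 1 needs no triangular structure and recovers one factor at a time. To our knowledge, the exact margin and its trade-off with variability are new.

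Ng et al. (2023) and Zheng et al. (2026) use sparsity to remove the rotational ambiguity of Gaussian latents. Their sparsity concerns the dependence of observations on latents.

Recovery without sparsity from second-order variability goes back to Hyvärinen et al. (2019), Khemakhem et al. (2020) and Yao et al. (2022). We reuse that idea for the non-Gaussian factors in setting (b). The special role of normal and log-gamma location families is classical (Ferguson, 1962). The matrix $R$ in our proofs is the *relative gain array* of control theory (Bristol, 1966).

## 4 Examples

**Coupled oscillators.** Let $d\ge3$, and let $Z^t=Z^{t-1}-\eta\nabla E(Z^{t-1})+\varepsilon^t$ with standard normal noise, $Z^1=\varepsilon^1$ and
$$E(z)=-\sum_{i}\cos z_i-\sum_{i<d}\cos(z_i-z_{i+1}).$$
For small $\eta>0$ the Jacobian of the mean is invertible, so we are in setting (b). The graph is tridiagonal. The cosines above and the constant function are linearly independent, so $W^z$ consists of the symmetric tridiagonal matrices.

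The earlier span assumption therefore fails, and so does the earlier criterion, because $1\preceq2$. However, $\kappa=0$ by Prop. 1. There are no twins, added edges come in symmetric pairs, and $c(1,2)=2$, so $\delta(G)=2$. By Thm. 4, every equivalent nonparametric model with at most one excess edge is disentangled.

**Sizes of margins.** In the tree, robot and ball scene of Lachapelle et al. (2022), the three pair costs are $2$, $2$ and $3$, so $\delta(G)=2$.

Next, suppose there are no actions and the entries of $G^z$ are i.i.d. Bernoulli$(\rho)$, with $\rho$ fixed. Each $c(i,j)$ is within $3$ of a Binomial$(2d-4,\,2\rho(1-\rho))$ variable. Hoeffding's inequality and a union bound give $\delta(G)/d\to4\rho(1-\rho)$ in probability.

**The condition $z^\tau=z$ cannot be dropped from Thm. 1.** Let $d=2$ and write $(x,y)=(e^{z_1},e^{z_2})$. Start from two independent Gamma$(1)$ variables. Given the current $(x,y)$, let the next two values be independent unit-scale Gamma variables with shapes
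$$\lambda_1=1+x,\qquad\lambda_2=1+y+(x+y)^2.$$
The graph has three edges and margin $1$. The nonzero entries of $H^{t-1}$ are $x$, $2x(x+y)$ and $y+2y(x+y)$. These functions are linearly independent, so the unrestricted span is all of $\mathbb R_{G^z}$.

Now take $v=(\log(x+y),\log(x/y))$. The sum and the ratio of such Gamma variables are independent (Lukacs, 1955). The sum has shape $\lambda_1+\lambda_2$, which depends on the previous sum only. We obtain an equivalent model with three edges that recovers neither factor. In particular, Thm. 4(a) does not extend to nonparametric learners.

## 5 Conclusion

Under full variability, the number of excess edges that mechanism sparsity tolerates is set by the distance from the true graph to a graph with twins. The same margin absorbs missing variability. Our results concern exact equality of distributions and assume conditional independence of the factors. For $\kappa>0$ the coefficients in (2) cannot be improved uniformly, but we do not claim optimality for each graph. Log-gamma noise in setting (b) is left open.

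## Appendix A. Theory

### A.1 Central lemmas

For an invertible matrix $K$, write $J=K^{-1}$ and
$$R_{ki}=K_{ki}J_{ik}.$$
Since $KJ=JK=I$, every row and every column of $R$ sums to one. Unless stated otherwise, $K=Dv(z)$, so that $R$ is continuous in $z$.

**Lemma 1 (Rigidity of one factor).** Suppose (1) holds, and fix $i$. If $R_{ki}(z)\in\{0,1\}$ for all $k$ and $z$, then factor $i$ is recovered.

*Proof.* Each $R_{ki}$ is constant by continuity. Column $i$ sums to one, so $R_{ki}\equiv1$ for some $k$.

Fix a context. Transform each true and each learned coordinate by its distribution function in that context. These transformations are $C^1$ diffeomorphisms onto $(0,1)$. They multiply $K$ on both sides by diagonal matrices, which leaves $R$ unchanged. By (1), we may therefore assume that $v$ is a diffeomorphism of $(0,1)^d$ that preserves Lebesgue measure.

The function $q=\partial_iv_k$ never vanishes. Replacing $v_k$ by $1-v_k$ if necessary, assume $q>0$. On every line in direction $i$, the function $v_k$ is increasing with values in $(0,1)$. Hence $\int q\,dz\le1$.

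The identity $R_{ki}=1$ says that $\partial_k(v^{-1})_i$, evaluated at $v(z)$, equals $1/q(z)>0$. The same argument for $v^{-1}$, together with measure preservation, gives $\int q^{-1}dz\le1$. Therefore
$$0\le\int\frac{(q-1)^2}{q}\,dz=\int(q+q^{-1}-2)\,dz\le0,$$
and $q\equiv1$. Thus $v_k(z)=z_i+b(z_{-i})$. This value lies in $(0,1)$ for every $z_i\in(0,1)$, so $b=0$. Undoing the coordinate changes proves the claim. ∎

**Lemma 2 (Merging two rows).** Let $P=\beta\alpha^\top$, where $\alpha,\beta\in\mathbb R^d$ satisfy $\alpha_i\alpha_j\beta_i\beta_j\ne0$ for some $i\ne j$. Let $V_1,\dots,V_d$ be subspaces of $\mathbb R^n$. Let $V$ be the space of $d\times n$ matrices whose row $r$ lies in $V_r$ for every $r$. Then
$$\dim(V+PV)\ge\sum_{r\ne i,j}\dim V_r+2\dim(V_i+V_j).$$

*Proof.* Since $\alpha_i\alpha_j\neq0$, the space $PV$ contains $\beta x^\top$ for every $x\in V_i+V_j$. Since $\beta_i\beta_j\ne0$, such a matrix can lie in $V$ only if $x\in V_i\cap V_j$. Hence
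$$\dim(V+PV)\ge\sum_r\dim V_r+\dim(V_i+V_j)-\dim(V_i\cap V_j).$$
To conclude, use $\dim V_i+\dim V_j-\dim(V_i\cap V_j)=\dim(V_i+V_j)$. ∎

**Lemma 3 (The cost of a shared coordinate).** Let $K$ be invertible. Suppose a family of subspaces with deficiency at most $\kappa$ satisfies
$$W^z\subset K^\top\mathbb R_{\hat G^z}K,\qquad W^\ell\subset K^\top\mathbb R_{\widehat{\mathrm{Ch}}{}^a_\ell}\quad\text{for all }\ell.\tag{3}$$
Then $\overline{W^z}\subset K^\top\mathbb R_{\hat G^z}K$. If also $R_{ki}R_{kj}\ne0$ for some $k$ and $i\ne j$, then
$$\|\hat G\|_0+\kappa\ge\|G\|_0+c(i,j).$$

*Proof.* **Step 1 (closure).** Let $\mathcal M=K^\top\mathbb R_{\hat G^z}K$. A matrix $M$ belongs to $\mathcal M$ exactly when $J^\top MJ\in\mathbb R_{\hat G^z}$. This is a system of equations $y^\top Mx=0$, where $x$ and $y$ are columns of $J$. Any such equation that holds on $W^z$ also holds on $\overline{W^z}$. This proves the first claim.

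**Step 2 (a rank-one projection).** Let $P=K^\top e_ke_k^\top J^\top$. Then $P=\beta\alpha^\top$ with $\beta_r=K_{kr}$ and $\alpha_r=J_{rk}$, so Lemma 2 applies to $P$. We have $PK^\top=K^\top e_ke_k^\top$. Hence $P$ preserves every space $K^\top\mathbb R_S$, and the maps $M\mapsto PM$ and $M\mapsto MP^\top$ both preserve $\mathcal M$.

For a set $S$, let $S^{ij}=S\cup\{i,j\}$ if $S$ meets $\{i,j\}$, and $S^{ij}=S$ otherwise. Lemma 2 with $n=1$ gives
$$\dim(\mathbb R_S+P\mathbb R_S)\ge|S^{ij}|.\tag{4}$$

**Step 3 (action edges).** Let $S=\mathrm{Ch}^a_\ell$, and write $\mathbb R_S=W^\ell\oplus F_\ell$. By (3) and Step 2,
$$\mathbb R_S+P\mathbb R_S\subset K^\top\mathbb R_{\widehat{\mathrm{Ch}}{}^a_\ell}+F_\ell+PF_\ell .$$
With (4), this gives
$$|(\mathrm{Ch}^a_\ell)^{ij}|\le|\widehat{\mathrm{Ch}}{}^a_\ell|+2\dim F_\ell.\tag{5}$$
The left side is the number of children of action $\ell$ in $G^{ij}$.

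**Step 4 (latent edges).** The space $V=\mathbb R_{G^z}+\mathbb R_{G^z}P^\top$ has the form required by Lemma 2, with $V_r=\mathbb R_{\mathrm{Pa}_r}+P\mathbb R_{\mathrm{Pa}_r}$. The sum $V_i+V_j$ is given by the same expression with the set $\mathrm{Pa}_i\cup\mathrm{Pa}_j$. By Lemma 2 and (4),
$$\dim(V+PV)\ge\sum_{r\ne i,j}|(\mathrm{Pa}_r)^{ij}|+2\,|(\mathrm{Pa}_i\cup\mathrm{Pa}_j)^{ij}|=\|(G^{ij})^z\|_0 .$$
Write $\mathbb R_{G^z}=\overline{W^z}\oplus F$. By Steps 1 and 2,
$$V+PV\subset\mathcal M+F+PF+FP^\top+PFP^\top .$$
Hence $\|(G^{ij})^z\|_0\le\|\hat G^z\|_0+4\dim F$. Adding (5) for all $\ell$ gives $\|G^{ij}\|_0\le\|\hat G\|_0+\kappa$. ∎

**Lemma 4 (Transport of derivatives).** For equivalent models and every $z$, the spaces $W^z(z)$ and $W^\ell(z)$ satisfy (3) with $K=Dv(z)$.

*Proof.* Take the logarithm of (1) at two contexts and subtract. The determinant cancels, and differentiating in $z$ gives
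$$\nabla_z\log\frac{p(z\mid w')}{p(z\mid w)}=Dv(z)^\top\,\nabla_{\hat z}\log\frac{\hat p(\hat z\mid v(w'))}{\hat p(\hat z\mid v(w))}\bigg|_{\hat z=v(z)}.$$
If $w$ and $w'$ differ only in action $\ell$, the last gradient is supported on $\widehat{\mathrm{Ch}}{}^a_\ell$. This proves the inclusion for $W^\ell(z)$.

Differentiating the same identity in the state $z^\tau$ of $w'$ gives
$$H^\tau(z\mid w')=Dv(z)^\top\hat H^\tau(v(z)\mid v(w'))\,Dv(z^\tau),$$
where $\hat H^\tau\in\mathbb R_{\hat G^z}$. Setting $z^\tau=z$ proves the inclusion for $W^z(z)$. ∎

### A.2 Proof of the main theorem (Thm. 1)

Fix $i$ with $s+\kappa<\delta_i$. Suppose $R_{ki}R_{kj}\ne0$ at some point, for some $k$ and some $j\ne i$. This is an open condition, so it also holds at a point where the deficiency is at most $\kappa$. Lemmas 3 and 4 then give $c(i,j)\le s+\kappa<\delta_i$, a contradiction.

Thus, wherever $R_{ki}$ is nonzero, it is the only nonzero entry of row $k$ and so equals one. By Lemma 1, factor $i$ is recovered.

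Under assumption 3 this applies to every factor, so $K$ is diagonal after relabelling. If $\kappa=0$, then (3) and the first claim of Lemma 3 give $\mathbb R_{G^z}\subset\mathbb R_{\hat G^z}$ and $\mathrm{Ch}^a_\ell\subset\widehat{\mathrm{Ch}}{}^a_\ell$ for all $\ell$. Hence $G\subset\hat G$, and $s=0$ forces equality. ∎

### A.3 Proof of optimality (Thm. 2)

Take $\mathcal A=\{0,1\}^{d_a}$ and $T=\|G\|_0+1$, and enumerate the edges of $G$. Given the past, let $Z^t\sim\mathcal N(\mu^t,I)$, with $\mu^1=0$. If the $n$th edge goes from factor $r'$ to factor $r$, set $\mu^{n+1}=z^n_{r'}e_r$. If it goes from action $\ell$ to factor $r$, set $\mu^{n+1}=a^n_\ell e_r$. In the first case $e_re_{r'}^\top\in W^z(z)$, and in the second $e_r\in W^\ell(z)$. So the deficiency is zero everywhere.

Let $O$ be the rotation by $\pi/4$ in the coordinates $i,j$. Take $\hat f=f\circ O^\top$, and normal transitions with identity covariance and mean
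$$\hat\mu^t(\hat z^{<t},a^{<t})=O\mu^t(O^\top\hat z^{<t},a^{<t}).\tag{6}$$
This model is equivalent to the true one, with $v(z)=Oz$, so it recovers neither $i$ nor $j$. The outer factor $O$ merges the parent sets of $i$ and $j$, and the inner factor $O^\top$ merges their child sets. The model therefore follows $G^{ij}$.

For the coefficients, take $d=2$ and i.i.d. standard normal states. Let $G$ consist of one edge that the mechanisms do not use. A rotated model with empty graph is equivalent and entangled, and it has $s=-1$. Exactly one dimension is missing in (2). If the edge is a self-loop, then $\delta(G)=3$, so the first coefficient must be at least $4$. If it is an action edge, then $\delta(G)=1$, so the second must be at least $2$. ∎

### A.4 Proof of Prop. 1

Taking orthogonal complements of the spaces $Wx$ shows that $\overline W=\mathbb R_{G^z}$ exactly when
$$y^\top Mx=0\ \text{ for all }M\in W\quad\Longrightarrow\quad G^z\odot yx^\top=0,$$
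where $\odot$ is the entrywise product.

**Case 1.** Let $N=\|G^z\|_0$, which we may assume positive, and let $n=2d-1$. The matrices $G^z\odot yx^\top$ form a semialgebraic cone of dimension at most $2d-1$. Its elements of unit norm form a set of dimension at most $2d-2$. The implication fails only if all $n$ spanning matrices are orthogonal to one of these elements. Such tuples form a semialgebraic set of dimension at most $2d-2+n(N-1)<nN$, which is a null set.

**Case 2.** The hypothesis gives $y_ix_i=0$ for all $i$, and $y_ix_j+y_jx_i=0$ on every edge. The numbers $y_ix_j$ and $y_jx_i$ thus have zero sum and zero product, so both vanish. ∎

### A.5 Proof of block disentanglement (Thm. 3)

**Step 1 (triangular form).** By Lemmas 3 and 4, on a dense set we have $J^\top\mathbb R_{G^z}J\subset\mathbb R_{\hat G^z}$ and $J^\top\mathbb R_{\mathrm{Ch}^a_\ell}\subset\mathbb R_{\widehat{\mathrm{Ch}}{}^a_\ell}$. By continuity these inclusions hold everywhere. Applied to the standard bases, they give
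$$G^z_{ir}J_{ik}J_{rk'}\ne0\Rightarrow\hat G^z_{kk'}=1,\qquad G^a_{i\ell}J_{ik}\ne0\Rightarrow\hat G^a_{k\ell}=1.\tag{7}$$

Call a permutation $\pi$ *active* at $z$ if $\prod_iJ_{i\pi(i)}(z)\ne0$. One exists because $\det J\ne0$. By (7), an active $\pi$ maps $G$ into $\hat G$, and it maps onto $\hat G$ since $s=0$.

Suppose $J_{i\pi(j)}\ne0$. If $r\in\mathrm{Pa}_i$, then (7) gives $\hat G^z_{\pi(j)\pi(r)}=1$, so $r\in\mathrm{Pa}_j$. Children and action parents are handled in the same way. Hence
$$J_{i\pi(j)}\ne0\ \Rightarrow\ i\preceq j.\tag{8}$$

If $\pi'$ is also active at $z$, then $i\preceq\pi^{-1}\pi'(i)$ for all $i$. So each cycle of $\pi^{-1}\pi'$ stays within a twin class. For a twin class $B$, the set $\pi(B)$ is therefore the same for all active $\pi$. An active permutation stays active nearby, so this set is locally constant in $z$, and hence constant.

Relabel so that the identity is active at some point. Then $\hat G=G$, and (8) shows that at every point $J_{ij}\ne0$ implies $i\preceq j$. Matrices with this property form a unital algebra, so $K=J^{-1}$ has the property too.

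**Step 2 (marginalization).** Fix a twin class $B$ with a parent, and let $C=\{j\notin B:i\preceq j\text{ for }i\in B\}$. Both $C$ and $B\cup C$ are upward closed for $\preceq$. For either set $S$, the maps $v_S$ and $(v^{-1})_S$ depend only on the coordinates in $S$, so they are mutually inverse diffeomorphisms. Dividing the change-of-variables formula for $B\cup C$ by the one for $C$ gives
$$p_B(z_B\mid w)=\hat p_B\big(v_B(z_B,z_C)\mid v(w)\big)\,|\det K_{BB}|,$$
where $p_B=\prod_{i\in B}p_i$. Taking log-ratios between two contexts gives an identity $\psi(z_B)=\hat\psi(v_B(z_B,z_C))$. Its derivatives in $z_B$ and $z_C$ are
$$\nabla\psi=K_{BB}^\top\nabla\hat\psi,\qquad0=K_{BC}^\top\nabla\hat\psi.\tag{9}$$

**Step 3 (the off-diagonal block vanishes).** Let $z$ have deficiency zero. Let $D$ be the span of all vectors $\nabla_z\log p(z\mid w')-\nabla_z\log p(z\mid w)$. It contains each $W^\ell(z)$. It contains the columns of each $H^\tau(z\mid w)$, which are limits of difference quotients. By the definition of the closure, it then contains the columns of every matrix in $\overline{W^z(z)}=\mathbb R_{G^z}$.

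Thus $e_i\in D$ whenever $i$ has a parent, and the gradients $\nabla\psi$ span $\mathbb R^{|B|}$. By (9), the gradients $\nabla\hat\psi$ span it too, and $K_{BC}=0$. By density, $K_{BC}=0$ everywhere, so $v_B$ depends on $z_B$ alone. It is a diffeomorphism because $v_{B\cup C}$ is one. ∎

### A.6 Proof of the exact threshold (Thm. 4)

We use two classical results (see Kagan et al., 1973), in which constants count as normal variables.

- *Cramér.* If a finite sum of independent real random variables is normal, then each summand is normal.
- *Darmois–Skitovich.* Let $Y_1,\dots,Y_d$ be independent. If $\sum_k\alpha_kY_k$ and $\sum_k\beta_kY_k$ are independent, then $Y_k$ is normal whenever $\alpha_k\beta_k\ne0$.

Steps 1 and 2 show that, in suitable element-wise coordinates, the learned factors are $\hat U=KU+\text{const}$ for a constant invertible matrix $K$ satisfying (3).

**Step 1 (setting (a)).** Under the hypotheses of (a), Thm. 4 of Lachapelle et al. (2022) provides an invertible matrix $L$ and vectors $b,b'$ such that
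$$\mathbf T(z)=L\mathbf T(v(z))+b,\qquad L^\top\lambda(w)+b'=\hat\lambda(v(w)).$$
Put $\hat U=\mathbf T(\hat Z)$ and $K=L^{-1}$. Differentiating the second identity in $\hat u^\tau$ gives $L^\top(\partial\lambda/\partial u^\tau)L\in\mathbb R_{\hat G^z}$. Taking differences in action $\ell$ gives $L^\top W^\ell\subset\mathbb R_{\widehat{\mathrm{Ch}}{}^a_\ell}$. These are the inclusions (3).

**Step 2 (setting (b)).** Rescale the Gaussian factors so that their noise has variance one. This changes neither the graph nor the deficiency.

The range of $\mu$ contains a product of open intervals $I_1\times\dots\times I_d$. For $b,b'\in I_i$, choose two contexts whose means differ only in coordinate $i$, where they equal $b$ and $b'$. By (1),
$$\psi(z_i):=g_i(z_i-b')-g_i(z_i-b)=\sum_k\gamma_k(\hat z_k),\qquad\hat z=v(z),\tag{10}$$
for some $C^2$ functions $\gamma_k$.

*Non-Gaussian factors.* Suppose the derivatives $\psi'$, as $b$ and $b'$ vary, span a space of dimension at most one. This space is closed under pointwise limits, so it contains $g_i''(\cdot-b)$ and $g_i'''(\cdot-b)$ for all $b\in I_i$. Integrability of $e^{g_i}$ gives $g_i''\not\equiv0$, so $g_i'''$ is a constant multiple of $g_i''$. Then $g_i$ is quadratic or of log-gamma form.

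For a non-Gaussian factor there are therefore two functions $\psi,\tilde\psi$ of the form (10) with linearly independent derivatives. By analyticity, $\psi'$ and $\omega=\psi'\tilde\psi''-\psi''\tilde\psi'$ vanish only on a discrete set. Away from that set we can write locally $\tilde\psi=\phi\circ\psi$, with $\phi''=\omega/(\psi')^3\ne0$.

Take the mixed derivative of $\phi(\sum_k\gamma_k)=\sum_k\tilde\gamma_k$ in two distinct coordinates $k,k'$. This gives $\gamma_k'\gamma_{k'}'=0$. Since $\gamma'_k=\psi'J_{ik}$, we get $J_{ik}J_{ik'}=0$ on a dense set, and hence everywhere. Column $i$ of $R$ thus has a single nonzero entry at each point, which must equal one. By Lemma 1, factor $i$ is recovered.

*Gaussian factors.* Let $S$ be the set of Gaussian factors. For $i\in S$ and $b\ne b'$, the function $\psi$ is affine and nonconstant. Hence (10) gives $z_S=\sum_k\Gamma_k(\hat z_k)$ for some $C^2$ curves $\Gamma_k$ in $\mathbb R^{|S|}$.

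Fix a context. The vectors $\Gamma_k(\hat Z_k)$ are independent. Cramér's theorem, applied to each linear functional, shows that they are normal. Their covariances $\Sigma_k$ sum to the identity. Each $\Sigma_k$ has rank at most one, because a $C^1$ curve in the plane has Lebesgue measure zero.

If $\hat Z_k$ recovers a non-Gaussian factor, it is independent of $Z_S$, so $\Sigma_k=\mathrm{Cov}(\Gamma_k(\hat Z_k),Z_S)=0$. The remaining $|S|$ matrices $\Sigma_k=o_ko_k^\top$ sum to the identity, so their vectors $o_k$ are orthonormal.

By continuity and full support, $\Gamma_k$ is constant when $\Sigma_k=0$, and otherwise lies in a line parallel to $o_k$. Therefore $o_k^\top z_S=h_k(\hat z_k)$ for a $C^2$ function $h_k$. This function is onto $\mathbb R$, and its derivative never vanishes because $J$ is invertible. So it is a diffeomorphism.

After an element-wise change of the learned coordinates, which preserves their graph, we have $\hat U=KZ$ with $K$ orthogonal. The conditional law of $\hat U^t_k$ is a fixed law shifted by $(K\mu)_k$. Distinct shifts give distinct laws, so $(K\mu)_k$ depends only on $t$ and the learned parents of $k$. Derivatives and differences now give $K(\partial\mu/\partial z^\tau)K^\top\in\mathbb R_{\hat G^z}$ and $KW^\ell\subset\mathbb R_{\widehat{\mathrm{Ch}}{}^a_\ell}$. Since $K$ is orthogonal, these are the inclusions (3).

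**Step 3 (recovery).** Work at time $t=1$ with a fixed action. Both $U$ and $\hat U$ have independent nondegenerate coordinates. Fix $i$, and choose $k$ with $R_{ki}\ne0$.

Suppose first that $R_{kj}\ne0$ for some $j\ne i$. Then $J_{ik}J_{jk}\ne0$, so $\hat U_k$ is normal by the Darmois–Skitovich theorem. Also $K_{ki}K_{kj}\ne0$, so $U_i$ and $U_j$ are normal by Cramér's theorem. Lemma 3 gives $c(i,j)\le s+\kappa$. This case therefore cannot occur for a factor that the theorem claims to recover.

Otherwise $R_{ki}=1$. Write $\hat U_k=K_{ki}U_i+Y$ and $U_i=J_{ik}\hat U_k+Y'$, where $Y$ is independent of $U_i$ and $Y'$ is independent of $\hat U_k$. Since $K_{ki}J_{ik}=1$, the characteristic functions satisfy
$$\varphi_{U_i}(\xi)=\varphi_{U_i}(\xi)\,\varphi_Y(J_{ik}\xi)\,\varphi_{Y'}(\xi).$$
Hence $|\varphi_Y|=1$ near zero, and $Y$ is constant. It follows that $K_{kj}=0$ for all $j\ne i$, so factor $i$ is recovered.

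**Step 4 (converse).** Let $i\ne j$ be Gaussian. In both settings, $U_i$ and $U_j$ have variances that do not depend on the context, and their families contain every mean. Scale these two coordinates to unit variance, rotate them by $\pi/4$ as in (6), and undo the scaling. In setting (a), then apply $\mathbf T^{-1}$.

The new coordinates are conditionally independent and belong to the original families. Composing $f$ with the inverse of this change of coordinates gives an equivalent model. As in App. A.3, it follows $G^{ij}$ and recovers neither $i$ nor $j$. ∎
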